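# Band Exclusion and Local Optimization at Any Dynamic Range, Down to the Resolution Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refining the grid of a continuum imaging problem makes neighboring columns of the sensing matrix nearly parallel. Fannjiang and Liao proved that matching pursuit with band exclusion still locates widely separated objects if the product of the off-band coherence, the sparsity and the dynamic range is small.

We strengthen this guarantee in two steps. First, for an arbitrary matrix, their algorithm BLOOMP with repeated local optimization succeeds under either their condition or a second condition that does not involve the dynamic range. The second condition concerns spans of two columns. No algorithm has such a guarantee in terms of off-band pairwise coherence alone.

Second, for any smooth coherence pattern with integrable polynomial decay, we remove the requirement that different objects be incoherent. Local optimization over windows of constant size recovers the objects at every separation above the one at which they become stably identifiable. For random Fourier samples this attains the resolution limit in every dimension with a nearly linear number of samples.

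## 1. Introduction

A model problem for sensing on fine grids is to find the frequencies of a sum of $s$ harmonics from noisy samples at times $t_1,\dots,t_N\in[-\frac12,\frac12]$. The unit of frequency is then the Rayleigh length (RL). Placing the frequencies on the grid $[0,R]\cap\mathbb Z/F$ gives
$$b=Ax+e,\tag{1}$$
where $x$ has $s$ nonzero entries, $e$ contains the noise and the gridding error, and $A$ has columns
$$a_p=N^{-1/2}\big(e^{-2\pi i\,p\cdot t_k}\big)_{k=1}^N .\tag{2}$$
A small gridding error requires a large refinement factor $F$, which drives the mutual coherence to one.

Fannjiang and Liao [FL] introduced band exclusion (BE) and local optimization (LO) for such problems. Their main theorem holds for any matrix. It assumes that the objects lie in well separated coherence bands and that
$$\eta(5s-4)\frac{x_{\max}}{x_{\min}}+\frac{5\|e\|}{2x_{\min}}<1.\tag{3}$$
Here $\eta$ bounds the coherence outside the bands, $x_{\max}$ and $x_{\min}$ are the extreme moduli of the nonzero entries, and $\|\cdot\|$ is the Euclidean norm. Their noiseless experiments with LO succeed at dynamic ranges $x_{\max}/x_{\min}$ up to $10^{14}$, but their guarantee with LO is no better than (3).

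Theorem 1 below keeps their setting and replaces (3) by the weaker condition
$$\min\Big\{\eta(5s-4)\frac{x_{\max}}{x_{\min}},\ 12s\bar\eta\Big\}+\frac{5\|e\|}{2x_{\min}}<1,\tag{4}$$
where $\bar\eta$ depends only on the matrix and its bands. Theorem 2 treats decaying coherence patterns and lets neighboring objects be strongly coherent. In place of incoherence it assumes a stability inequality that every noise-robust method needs.

Section 2 recalls band exclusion and shows why a quantity other than $\eta$ is required. Section 3 proves Theorem 1. Section 4 introduces windowed local optimization and proves Theorem 2. Section 5 applies it to (2) in every dimension. Section 6 compares the results with earlier work, and Section 7 concludes.

## 2. Band Exclusion (BE)

In Sections 2 and 3, $A$ is any matrix with unit columns $a_i$. Fix sets $B(i)\ni i$, the *bands*, such that
$$l\in B(i)\iff i\in B(l),\qquad |\langle a_i,a_l\rangle|\le\eta\quad\text{for }l\notin B(i).$$
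The choice in [FL] is $B_\eta(i)=\{l:|\langle a_i,a_l\rangle|>\eta\}$. We also allow wider bands, such as intervals. Put $B(S)=\bigcup_{i\in S}B(i)$ and $B^{(2)}(S)=B(B(S))$. With $T=\operatorname{supp}x$, the separation condition is
$$B(j)\cap B^{(2)}(k)=\emptyset\quad\text{for distinct }j,k\in T.\tag{5}$$
An algorithm *locates* $x$ if it returns $s$ indices, one in each band $B(j)$, $j\in T$.

Let $r_S$ be the residual of the least squares fit of $b$ by the columns in $S$. Band-excluded Orthogonal Matching Pursuit (BOMP) starts from $S=\emptyset$. In each of $s$ steps it adds an index $l\notin B^{(2)}(S)$ maximizing $|\langle r_S,a_l\rangle|$.

**Proposition 1** ([FL, Theorem 1]). *If $B=B_\eta$ and (3) and (5) hold, then BOMP locates $x$.*

In terms of $\eta$ alone, the first term of (3) is optimal up to a factor of three.

**Proposition 2.** *Let $s\ge2$ and $0<\eta\le1/(2s)$. There is a matrix for which, with $B=B_\eta$ and $e=0$, no algorithm locates every $x$ satisfying (5) and $\eta(5s-4)x_{\max}/x_{\min}\le3$.*

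*Proof.* Let $f,f',g_1,\dots,g_{s-1}$ be orthonormal. Take as columns $f$, $f'$ and
$$a_j^\pm=\sqrt{1-2\eta^2}\,g_j\pm\eta(f'-f).$$
The bands are $\{f\}$, $\{f'\}$ and the pairs $\{a_j^+,a_j^-\}$. For $X=1/(2\eta(s-1))>1$,
$$f+X\sum_ja_j^+=f'+X\sum_ja_j^-.$$
Both representations satisfy (5), and $\eta(5s-4)X\le3$. No output locates both. ∎

In this example the small difference $a_j^+-a_j^-$ is strongly correlated with a distant column. The following quantity detects this. Call two index sets $U,V$ *remote* if $B(U)\cap V=\emptyset$. A *cell* is a set $\{i,l\}$ with $l\in B(i)$, possibly with $l=i$. The *cell coherence* $\bar\eta$ is the least nonnegative number such that
$$|\langle Au,Av\rangle|\le\bar\eta\,\|Au\|\,\|Av\|$$
whenever $u$ and $v$ are supported on remote cells. It is a version of the coherence between dipoles in [GBKT].

## 3. Repeated Local Optimization (LO)

The algorithm BLOOMP of [FL] follows each matching step by one sweep that moves the selected indices within their bands. We instead repeat the best such move until it stops making progress. We also keep the moved index out of the bands of the others.

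> **Algorithm 1. BLOOMP with repeated LO**
>
> Input: $A,b,s$ and the bands. Start with $S=\emptyset$ and perform the following $s$ times.
>
> 1. Add to $S$ an index $l\notin B^{(2)}(S)$ maximizing $|\langle r_S,a_l\rangle|$.
> 2. Minimize $\|r_{S'}\|$ over $S'=(S\setminus\{i\})\cup\{l\}$, where $i\in S$ and $l\in B(i)\setminus B(S\setminus\{i\})$. If $\|r_{S'}\|^2<(1-\frac1{64s})\|r_S\|^2$, set $S=S'$ and repeat this step.
>
> Output: $S$ and the least squares fit $\hat x$ on $S$.

**Theorem 1.** *If (4) and (5) hold, then Algorithm 1 locates $x$. If (5) holds and*
$$12s\bar\eta+\frac{5\|e\|}{2x_{\min}}<1,\tag{6}$$
*then, whatever the dynamic range, the selected index $i_j\in B(j)$ satisfies*
$$\|x_ja_j-\hat x_{i_j}a_{i_j}\|\le\tfrac52\|e\|\qquad\text{for every }j\in T.\tag{7}$$

*Proof.* Write $\varepsilon=\|e\|$. Call $S$ *faithful* if its elements lie in the bands of distinct indices of $T$. Those indices of $T$ are *found* and the others are *missing*. An index outside $B(T)\cup B(S)$ is *stray* for $S$. We prove by induction that $S$ stays faithful.

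By (5), the bands of distinct indices of $T$ are remote. For a faithful $S$ we therefore have the following two facts.

*Matching.* Every missing index lies outside $B^{(2)}(S)$, while $B(S)$ and the bands of the found indices lie inside it. So step 1 preserves faithfulness unless it selects a stray index.

*LO.* Let $i\in S\cap B(j)$ with $j\in T$, and put $S_0=S\setminus\{i\}$. Then $j$ is an allowed replacement for $i$. Every allowed replacement lies in $B^{(2)}(j)\setminus B(S_0)$, so it belongs to $B(j)$ or is stray for $S_0$. Let $\gamma_l\le1$ be the distance from $a_l$ to the span of the columns in $S_0$. Adding $l$ to $S_0$ lowers the squared residual by $|\langle r_{S_0},a_l\rangle|^2/\gamma_l^2$. Hence every best replacement for $i$ lies in $B(j)$ if
$$\gamma_l\,|\langle r_{S_0},a_j\rangle|>|\langle r_{S_0},a_l\rangle|\quad\text{for all $l$ stray for $S_0$}.\tag{8}$$

**Case 1: (3) holds.** We prove (8) for every faithful $S_0$ and every missing $j$, which covers both steps. The estimate refines the one in [FL].

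Put $\theta=(s-1)\eta$. Then $5\theta+\eta<1$, so $1-(s-2)\eta>(4+6\eta)/5$ and $1+\theta<(6-\eta)/5$. The normal equations for the fit $z$ on $S_0$ give
$$\max_i|z_i|\le\frac{(1+\theta)x_{\max}+\varepsilon}{1-(s-2)\eta}\le\Big(\frac32-\eta\Big)x_{\max}+\frac54\varepsilon=:c.$$
For $j$ missing and $l$ stray it follows that
$$\begin{aligned}|\langle r_{S_0},a_j\rangle|&\ge H:=x_{\min}-\theta x_{\max}-\theta c-\varepsilon,\\ |\langle r_{S_0},a_l\rangle|&\le H':=(\theta+\eta)x_{\max}+\theta c+\varepsilon.\end{aligned}$$
By (3),
$$H-H'=x_{\min}-(5\theta+\eta)x_{\max}-\big(2+\tfrac52\theta\big)\varepsilon+2\theta\eta x_{\max}>2\theta\eta x_{\max}.$$
The Gram matrix of $S_0$ has eigenvalues at least $4/5$, so $\gamma_l\ge\gamma_l^2\ge1-\frac54\theta\eta$. Since $0<H\le x_{\max}$, we obtain $\gamma_lH>H'$. This proves (8).

**Case 2: (6) holds.** Put $\nu=s\bar\eta<1/12$, and note that $\varepsilon<0.4x_{\min}$. For a faithful $S$ with fit $z$, define
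$$v_j=A\big((x-z)|_{B(j)}\big)\quad(j\in T),\qquad V=\max_j\|v_j\|,\qquad\tau_S=\bar\eta\sum_j\|v_j\|.$$
Then $r_S=\sum_jv_j+e$, and the $v_j$ come from pairwise remote cells. Therefore
$$\begin{aligned}|\langle r_S-v_j,v\rangle|&\le(\tau_S+\varepsilon)\|v\|&&\text{if $v=v_j$, or $v=a_l$ with $l\in B(j)$},\\ |\langle r_S,a_l\rangle|&\le\tau_S+\varepsilon&&\text{if $l$ is stray}.\end{aligned}\tag{9}$$
Also $\|r_S-e\|^2$ lies between $(1-\nu)\sum\|v_j\|^2$ and $(1+\nu)\sum\|v_j\|^2$. Hence
$$\tau_S\le\nu V,\qquad\tau_S\le1.05\,\nu\,\frac{\|r_S\|+\varepsilon}{\sqrt s},\qquad\|r_S\|\le1.05\sqrt s\,V+\varepsilon.\tag{10}$$
We add to the induction hypothesis the bound
$$\|r_S\|\le2.3\sqrt s\,|x_j|\quad\text{for every found }j.\tag{11}$$
The residual never increases, so (11) needs checking only when $j$ is first found.

*(a) If step 2 has ended and $V$ is attained at a found index $j$, then $V\le\frac52\varepsilon$.* Suppose $V>\frac52\varepsilon$. Replacing the selected index in $B(j)$ by $j$, with coefficient $x_j$, gives the residual $r_S-v_j$. By (9),
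$$\|r_S\|^2-\|r_S-v_j\|^2\ge V^2-2V(\nu V+\varepsilon)\ge V^2/30.$$
By (10), $\|r_S\|^2\le1.45^2sV^2$, so $V^2/30>\|r_S\|^2/(64s)$. Refitting can only lower the residual further, so step 2 would have continued.

*(b) Step 1 preserves the induction hypothesis.* Let $X$ be the largest modulus of a missing entry. Since $\frac52\varepsilon<X$, part (a) gives $V=X$. This also holds for $S=\emptyset$.

By (9), some missing index has correlation at least $(1-\nu)X-\varepsilon$ with $r_S$. A stray index has correlation at most $\nu X+\varepsilon$, which is smaller by (6). So the selected index lies in $B(j)$ for a missing $j$. Its correlation is at most $|x_j|+\nu X+\varepsilon$. Using (6) again,
$$(1-2\nu)X\le|x_j|+2\varepsilon\le(1.8-9.6\nu)|x_j|.$$
Thus $X\le1.8|x_j|$, and (10) gives (11) for $j$.

*(c) Step 2 preserves the induction hypothesis.* Let $i,j,S_0$ be as in (8). By (10) and (11), $\tau_S\le0.24|x_j|$. Since $\langle r_S,a_i\rangle=0$, (9) gives
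$$|z_i|\le|x_j|+\tau_S+\varepsilon\le1.7|x_j|.$$
By the same orthogonality,
$$\|r_{S_0}\|^2\le\|r_S+z_ia_i\|^2=\|r_S\|^2+|z_i|^2\le2.9^2s|x_j|^2.$$
Now (10) for $S_0$ gives $\tau_{S_0}\le3.5\nu|x_j|$, and so $2.05(\tau_{S_0}+\varepsilon)<|x_j|$ by (6).

For $l$ stray, the Gram matrix of $S_0\cup\{l\}$ has eigenvalues at least $1-\nu$, so $\gamma_l\ge1/1.05$. Hence
$$\gamma_l\big(|x_j|-\tau_{S_0}-\varepsilon\big)>\tau_{S_0}+\varepsilon.$$
By (9) for $S_0$, this implies (8).

At the end all indices are found, and (a) gives (7). ∎

**Remark 1.** Case 1 is valid for any number of LO moves, including none, so it contains Proposition 1. If (6) holds with $e=0$ and no two columns are parallel, then (7) gives $\hat x=x$. After $n$ accepted LO moves the residual is at most $e^{-n/(128s)}\|b\|$. The number of moves needed to reach the noise level is thus logarithmic in the signal-to-noise ratio.

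**Remark 2.** Consider (2) with independent uniform times and bands $\{q:|q-p|<\ell\}$, $\ell\ge4$. By Hoeffding's inequality on a fine net, $\langle a_p,a_q\rangle$ and its first two derivatives are, with high probability, uniformly within $C\sqrt{\log(RN)/N}$ of those of the sinc kernel. When this error is small, a unit vector spanned by a cell is a bounded combination of $a_p$ and $(a_p-a_q)/\min(1,|p-q|)$. Hence, for every $F$,
$$\bar\eta\le C\big(\ell^{-1}+\sqrt{\log(RN)/N}\big).$$
This has the same order as the usual bound for $\eta$.

## 4. Windowed Local Optimization (WLO)

Theorem 1 still requires different objects to be nearly orthogonal. We now remove this requirement by moving a bounded number of nearby indices together.

Let the columns be indexed by a finite set $\mathcal G\subset\mathbb R^d$. They need not be normalized. For points, $|\cdot|$ is the maximum norm. A set is *$\delta$-separated* if its points are at least $\delta$ apart, and a vector is $\delta$-separated if its support is. Let $\mathbf 1_p$ be the coordinate vector at $p$. Fix an exclusion radius $\delta>0$ and a margin $0<\rho\le\min(1,\delta/2)$, which may be arbitrarily small.

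Let $x,z$ be $\delta$-separated. Points $p\in\operatorname{supp}x$ and $q\in\operatorname{supp}z$ are *partners* if $|p-q|<\rho$. Each point has at most one partner. So $x-z$ is a sum of *pieces* $u$ of three kinds, each with an anchor $p_u$ and a size $[u]$:

| kind | $u$ | $p_u$ | $[u]^2$ |
|---|---|---|---|
| paired | $x_p\mathbf 1_p-z_q\mathbf 1_q$ | $p$ | $\lvert x_p-z_q\rvert^2+\lvert x_p\rvert^2\lvert p-q\rvert^2$ |
| missed | $x_p\mathbf 1_p$ | $p$ | $\lvert x_p\rvert^2$ |
| spurious | $-z_q\mathbf 1_q$ | $q$ | $\lvert z_q\rvert^2$ |

We measure the error by $D(x,z)^2=\sum_u[u]^2$. Any subfamily of the pieces is the family of pieces of suitable restrictions of $x$ and $z$.

We assume that the coherence pattern is a decaying Hermitian kernel $K$ on $\mathbb R^d\times\mathbb R^d$ plus a small floor. For vectors write $K(u,v)=\sum u_p\overline{v_q}K(p,q)$.

**(A1) Decay.** There are $C_0$ and $\sigma\in(0,1]$ such that, for all multi-indices $\beta,\beta'$ of order at most one, $\partial_p^\beta\partial_q^{\beta'}K$ is continuous and
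$$|\partial_p^\beta\partial_q^{\beta'}K(p,q)|\le C_0(1+|p-q|)^{-d-\sigma}.$$

The next two conditions concern $h=x-z$, for all $\delta$-separated $x,z$ on $\mathcal G$ with at most $4s$ nonzero entries each.

**(A2) Stability.** $K(h,h)\ge\alpha D(x,z)^2$, where $\alpha>0$ is a constant.

**(A3) Floor.** $\big|\|Ah\|^2-K(h,h)\big|\le\frac\alpha8D(x,z)^2$.

The ratio $\alpha/C_0$ may be arbitrarily small. If $K$ is the Gram kernel of $A$ itself, (A3) holds trivially.

In this section $C$ denotes constants depending only on $d,\delta,\rho,C_0,\sigma$. A paired piece equals $(x_p-z_q)\mathbf 1_q+x_p(\mathbf 1_p-\mathbf 1_q)$. Integrating (A1) along segments therefore gives
$$|K(u,v)|\le C[u][v](1+|p_u-p_v|)^{-d-\sigma}\tag{12}$$
for any two pieces. The anchors form a union of two $\delta$-separated sets, so the Schur test gives
$$K(h,h)\le CD(x,z)^2.\tag{13}$$
With (A2) and (A3),
$$\tfrac78\alpha D(x,z)^2\le\|Ah\|^2\le CD(x,z)^2.\tag{14}$$

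The algorithm decreases the score
$$J(S)=\frac{\|r_S\|^2}{1-|S|/(4s)},\qquad|S|<4s,$$
whose denominator keeps the support small.

> **Algorithm 2. Band-excluded Windowed Local Optimization (BWLO)**
>
> Input: $A,b,s,\delta,\rho$, a window size $L$, a tolerance $\xi$ and a count $n$. Start with $S=\emptyset$ and perform the following $n$ times.
>
> 1. Choose $\mathcal C\subseteq\mathcal G$ such that every $p\in\mathcal G$ is within $\xi\min\{\rho,\operatorname{dist}(p,S)\}$ of $\mathcal C$. For example, take $\mathcal C=\mathcal G$.
> 2. Minimize $J(S')$ over the $\delta$-separated sets $S'\subseteq\mathcal C$ with $|S'|<4s$ that agree with $S$ outside some closed axis-parallel cube of side $L+2\delta$.
> 3. Replace $S$ by the support of the least squares fit on the minimizer.
>
> Output: the least squares fit $\hat x$ on $S$.

Step 1 forces $S\subseteq\mathcal C$, and step 3 cannot increase the score.

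**Theorem 2.** *Assume (A1)–(A3). There are $L$ and $\xi$, depending only on $d,\delta,\rho,C_0,\sigma,\alpha$, with the following property. Let $x$ be $(\delta+2\rho)$-separated with $s$ nonzero entries, and let $\varepsilon>0$ satisfy $\|e\|\le\varepsilon$. For every $n\ge60s\log(\|b\|/\varepsilon)$, the output of Algorithm 2 satisfies*
$$D(x,\hat x)\le\frac{5\varepsilon}{\sqrt\alpha}.\tag{15}$$
*If also $8\varepsilon\le\sqrt\alpha\,x_{\min}$, then every $p\in\operatorname{supp}x$ has a partner within $5\varepsilon/(\sqrt\alpha|x_p|)$, and these partners carry the $s$ largest entries of $\hat x$.*

The proof rests on an exchange lemma. It shows that copying a good solution into the current estimate inside a randomly placed window makes progress on average.

**Lemma 1.** *Assume (A1)–(A3), and let $L$ be sufficiently large in terms of the parameters above. Let $S$ be $\delta$-separated with $|S|<4s$, and suppose that its least squares fit $z$ has support $S$. Let $y$ be a $(\delta+\rho)$-separated vector on $\mathcal G$ with $s$ nonzero entries, and put*
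$$G=\tfrac14J(S)-2\|b-Ay\|^2.$$
*Then there is a $\delta$-separated $S'\subseteq S\cup\operatorname{supp}y$ with $|S'|<4s$, agreeing with $S$ outside a cube of side $L+2\delta$, such that*
$$J(S')\le J(S)-\frac G{6s}.$$

*Proof.* If $G\le0$, take $S'=S$. Assume $G>0$. Write $m=|S|$, $r=r_S$, $D=D(y,z)$, and decompose $h=y-z$ into its pieces.

*The exchanges.* For $c\in\mathbb R^d$, let $\chi_u(c)$ be the indicator of $|p_u-c|\le L/2$ if $u$ is paired or missed. If $u$ is spurious, let it be the indicator of $|p_u-c|\le L/2+\delta$. Put
$$h_c=\sum_u\chi_u(c)\,u,\qquad S_c=\operatorname{supp}(z+h_c),\qquad m_c=|S_c|.$$
The set $S_c$ agrees with $S$ outside the cube of side $L+2\delta$ centered at $c$.

To see that $S_c$ is $\delta$-separated, it suffices to compare an inserted point $p$ of $y$ with a surviving point $q$ of $z$. If $q$ has a partner $p'$, then $p'\ne p$, so $|p-q|>(\delta+\rho)-\rho=\delta$. If $q$ has no partner, then $|q-c|>L/2+\delta$, so again $|p-q|>\delta$.

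*First moments.* All integrals are taken with respect to $dc/L^d$ on $\mathbb R^d$. Let $\omega=(1+2\delta/L)^d$, and take $L\ge1$ so large that $\omega\le5/4$. Then $\int\chi_u=\omega$ for spurious pieces and $\int\chi_u=1$ for the others. Since $r$ is orthogonal to the columns in $S$, we have $\langle r,Au\rangle=0$ for spurious $u$. The number of missed pieces minus the number of spurious pieces is $s-m$. Hence
$$\int\langle r,Ah_c\rangle=\langle r,Ah\rangle,\qquad\int(m_c-m)\le s-m.\tag{16}$$

*Second moment.* The overlap $P_{uv}=\int\chi_u\chi_v$ satisfies
$$\max\{0,\,1-d|p_u-p_v|/L\}\le P_{uv}\le\omega.$$
Therefore $|P_{uv}-1|\le CL^{-\sigma/2}(1+|p_u-p_v|)^{\sigma/2}$. By (12) and the Schur test,
$$\Big|\int K(h_c,h_c)-K(h,h)\Big|=\Big|\sum_{u,v}(P_{uv}-1)K(u,v)\Big|\le CL^{-\sigma/2}D^2.$$
Take $L$ so large that $CL^{-\sigma/2}\le\alpha/96$. Apply (A3) to each $h_c$ and to $h$, and then use (14):
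$$\int\|Ah_c\|^2\le\|Ah\|^2+\Big(\frac1{96}+\frac{1+\omega}8\Big)\alpha D^2\le\|Ah\|^2+\frac7{24}\alpha D^2\le\frac43\|Ah\|^2.\tag{17}$$

*A good window.* Put $\lambda=J(S)/(4s)$, so that $\|r\|^2=\lambda(4s-m)$. Define the gain
$$g(c)=\|r\|^2-\|r-Ah_c\|^2-\lambda(m_c-m).$$
With $e'=b-Ay$ we have $Ah=r-e'$, and expanding gives
$$2\operatorname{Re}\langle r,Ah\rangle-\tfrac43\|Ah\|^2=\tfrac12\|r\|^2-2\|e'\|^2+\tfrac16\|r+2e'\|^2.$$
By (16) and (17),
$$\int g\ge\tfrac12\lambda(4s-m)-2\|e'\|^2-\lambda(s-m)\ge\lambda s-2\|e'\|^2=G.$$
The function $g$ takes finitely many values and vanishes outside a set of measure at most $s+\omega m\le6s$. So $g(c)\ge G/(6s)>0$ for some $c$. For this $c$,
$$0\le\|r_{S_c}\|^2\le\|r-Ah_c\|^2=\lambda(4s-m_c)-g(c).$$
It follows that $m_c<4s$ and $J(S_c)\le4s\lambda-g(c)=J(S)-g(c)$. Take $S'=S_c$. ∎

*Proof of Theorem 2.* Take $L$ from Lemma 1 and $\xi\le1/2$. Consider an iteration that starts from $S$, with fit $z$. Let $y$ be obtained from $x$ by moving each point to a nearest point of $\mathcal C$. Points move by at most $\rho/2$, so $y$ is $(\delta+\rho)$-separated.

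A point $p$ with a partner $q\in S$ moves by at most $\xi|p-q|$. Any other point moves by at most $\xi\rho\le\xi$. Thus $D(x,y)\le\xi D(x,z)$. By (14), we can fix $\xi$ so small that
$$\|A(x-y)\|\le\tfrac1{50}\|A(x-z)\|\le\tfrac1{50}(\|r_S\|+\varepsilon).$$
Since $\|r_S\|^2\le J(S)$,
$$2\|b-Ay\|^2\le2\big(1.02\varepsilon+0.02\|r_S\|\big)^2\le\tfrac{12}5\varepsilon^2+\tfrac1{20}J(S).$$
So $G\ge(J(S)-12\varepsilon^2)/5$ in Lemma 1. The set $S'$ of the lemma competes in step 2, and the next iterate $S^+$ satisfies
$$J(S^+)-12\varepsilon^2\le\Big(1-\frac1{30s}\Big)\big(J(S)-12\varepsilon^2\big).$$
Since $J(\emptyset)=\|b\|^2$, after $n$ iterations
$$\|b-A\hat x\|^2\le12\varepsilon^2+e^{-n/(30s)}\|b\|^2\le13\varepsilon^2.$$
Hence $\|A(x-\hat x)\|\le(1+\sqrt{13})\varepsilon$, and (14) gives (15).

If $8\varepsilon\le\sqrt\alpha\,x_{\min}$, then $\sqrt2D(x,\hat x)<x_{\min}$. So no piece is missed, and $x_{\min}-[u]>[v]$ for any two distinct pieces $u,v$. The entry of $\hat x$ in a paired piece $u$ has modulus at least $x_{\min}-[u]$, so it exceeds every spurious entry. The bound on the locations follows from the definition of $D$. ∎

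**Remark 3 (stability is necessary).** Suppose that some method is exact on noiseless data from a class of separated objects. Given $b=Az=Ax+A(z-x)$, with $x,z$ in the class, it returns $z$. An error bound $D(x,\hat x)\le\kappa\|e\|$ therefore forces $\|A(x-z)\|^2\ge\kappa^{-2}D(x,z)^2$. When $K$ is the Gram kernel, this is (A2) on that class. So Theorem 2 matches the best possible method up to the margin $2\rho$ in separation, a factor 4 in sparsity and a factor 5 in error.

**Remark 4 (cost).** Let $\mathcal G=[0,R]^d\cap\mathbb Z^d/F$ with $R,F\ge2$. A valid $\mathcal C$ is the union of:

- the set $S$;
- a maximal $\xi\rho$-separated subset of $\mathcal G$;
- for each $q\in S$ and each $\tau=2^{-j}\rho\ge1/F$ with $j\ge0$, a maximal $\xi\tau/2$-separated set of grid points within $\tau$ of $q$.

This set has $O(\log F)$ points per unit cube. A cube of side $L+2\delta+1$ holds at most a constant number $k$ of $\delta$-separated points. Exhaustive search in step 2 thus solves $O(R^d\log^kF)$ least squares problems with fewer than $4s$ unknowns.

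## 5. Resolution in spectral estimation

Let $Q=[-\frac12,\frac12]^d$. For a finitely supported vector $h$ on $\mathbb R^d$, put $\mathcal Fh(t)=\sum_ph_pe^{-2\pi ip\cdot t}$. For functions, $\mathcal F$ is the Fourier transform with the same convention.

Call $\delta$ *stable* if, for some $\alpha>0$,
$$\int_Q|\mathcal F(x-z)|^2\ge\alpha D(x,z)^2\quad\text{for all $\delta$-separated }x,z.$$
Changing $\rho$ changes $D$ by bounded factors, so this notion does not depend on $\rho$. Let $\Delta_d$ be the infimum of the stable separations. By Remark 3, below $\Delta_d$ no method has bounded noise amplification, even when the signal is observed on all of $Q$.

**Theorem 3.** *Let $\Delta>\Delta_d$. There are a taper $w:Q\to[0,1]$ and constants $C,\alpha,\delta,\rho,L,\xi$, depending only on $d$ and $\Delta$, with the following property. Let $R\ge2$, let $t_1,\dots,t_N$ be independent and uniform in $Q$, and suppose that*
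$$N\ge Cs\log^4R.$$
*Let $A$ be the matrix (2) on $[0,R]^d\cap\mathbb Z^d/F$, and run Algorithm 2 after multiplying the $k$-th equation of (1) by $w(t_k)$. With probability at least $1-R^{-\log^3R}$, the conclusions of Theorem 2 hold simultaneously for all $F$, all $\Delta$-separated $x$ with $s$ nonzero entries, and all $e$.*

We use the following restricted isometry theorem [FR, Theorem 12.31]. Let $\Omega\subset\mathbb Z^d$ have $M$ elements, and let $\Phi$ be the matrix (2) on $\Omega$. If $0<\zeta<1$ and $N\ge C\zeta^{-2}k\log^4M$, then with probability at least $1-M^{-\log^3M}$,
$$\big|\|\Phi f\|^2-\|f\|^2\big|\le\zeta\|f\|^2\quad\text{for all $k$-sparse }f.\tag{18}$$

*Proof of Theorem 3.* Choose a stable $\delta_0$ and numbers $\delta,\rho$ with $\delta_0<\delta$, $\delta+2\rho\le\Delta$ and $0<\rho\le\min(1,\delta/2)$. Put $\theta=\delta_0/\delta<1$. Rescaling the stability inequality gives an $\alpha>0$ such that
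$$\int_{\theta Q}|\mathcal F(x-z)|^2\ge\alpha D(x,z)^2\quad\text{for $\delta$-separated }x,z.$$
Let $w$ be smooth, compactly supported in the interior of $Q$, and equal to 1 on $\theta Q$, with $0\le w\le1$. The kernel $K(p,q)=\mathcal F(w^2)(p-q)$ satisfies (A1) with $\sigma=1$. It satisfies (A2) because $K(h,h)=\int|w\mathcal Fh|^2$. Tapering increases neither $\|b\|$ nor $\|e\|$, so only (A3) remains.

Let $\zeta\in(0,1)$ be a constant to be chosen. Put $\Lambda=\lceil s/\zeta\rceil$ and $\Omega=\{m\in\mathbb Z^d:|m|\le R+\Lambda\}$. We may assume $s\le(1+R/\Delta)^d$, since otherwise there is no object to recover. Then $|\Omega|\ge\max(R,2s)$ and $\log|\Omega|=O(\log R)$. So (18) holds with $k=2s$ with the stated probability. This event does not involve $F$.

In the rest of the proof, $C$ is independent of $\zeta$. Take $h=x-z$ as in (A3), normalized by $D(x,z)=1$. On $Q$,
$$w(t)\mathcal Fh(t)=\sum_{m\in\mathbb Z^d}f_me^{-2\pi im\cdot t},\qquad f_m=\sum_ph_p\,\mathcal Fw(p-m).$$
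As in (12), $|f_m|\le C\sum_u[u](1+|m-p_u|)^{-d-1}$. Also $\sum_u[u]\le\sqrt{8s}$. Using (13) for the first bound below, we obtain
$$\|f\|^2=K(h,h)\le C,\qquad\|f\|_1\le C\sqrt s,\qquad\sum_{m\notin\Omega}|f_m|\le\frac{C\sqrt s}\Lambda\le C\zeta.$$
Split the restriction $f_\Omega$ into blocks $f^1,f^2,\dots$ of $s$ entries, in order of decreasing modulus. Then $\sum_j\|f^j\|\le\|f\|+\|f\|_1/\sqrt s\le C$. By (18),
$$|\langle(\Phi^*\Phi-I)f^i,f^j\rangle|\le\zeta\|f^i\|\|f^j\|.$$
Summing gives $\big|\|\Phi f_\Omega\|^2-\|f_\Omega\|^2\big|\le C\zeta$.

The omitted terms change $w\mathcal Fh$ by at most $C\zeta$ uniformly. They therefore change both its sampled and its integrated squared norm by at most $C\zeta$. Thus the tapered matrix satisfies $\big|\|Ah\|^2-K(h,h)\big|\le C\zeta$. Choose $\zeta$ with $C\zeta\le\alpha/8$ and apply Theorem 2. ∎

The next statement is known in substance; see [Do, BKL, Mo]. We include a proof in the form needed here.

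**Proposition 3.** *$\Delta_d$ is finite for every $d$, and $\Delta_1=2$.*

*Proof. Finiteness.* Take $\rho=1$ and a kernel $K$ built from any taper as above. Then $K(p,p)-|K(p,q)|\ge c\min(1,|p-q|^2)$ for some $c>0$. The points of $x$ and $z$ fall into groups of one or two, and different groups are at least $\delta/2$ apart. Each group contributes to $K(h,h)$ at least a fixed multiple of its share of $D^2$. By (12), the cross terms total $O(\delta^{-d-1})D^2$. Since $K(h,h)\le\int_Q|\mathcal Fh|^2$, every sufficiently large $\delta$ is stable.

*Lower bound for $d=1$.* Let $\delta<2$, and write $h=\sum_{k=0}^n(-1)^k\binom nk\mathbf 1_{k\delta/2}$ as $x-z$ according to the parity of $k$. There are no partners, so $D(x,z)=\|h\|\ge2^n/\sqrt{n+1}$. On $Q$ we have $|\mathcal Fh|\le2^n\sin^n(\pi\delta/4)$. Letting $n\to\infty$ shows that $\delta$ is not stable.

*Upper bound for $d=1$.* Let $\delta>2$ and choose $a$ with $1/\delta<2a<1/2$. Ingham's inequality [In] states that $\int_{-a}^a|\mathcal Fh|^2\ge c\|h\|^2$ for every $\delta$-separated $h$, with $c=c(a,\delta)>0$. By duality, for each point of a finite $\delta$-separated set there is a $g\in L^2[-a,a]$ with $\|g\|\le C$ such that $\mathcal Fg$ is 1 at that point and 0 at the others.

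Let $P=\operatorname{supp}x$, $Z=\operatorname{supp}z$ and $E=\int_Q|\mathcal F(x-z)|^2$. For $p\in P$, let $Z_p$ consist of the at most two points of $Z$ at distance less than $\delta$ from $p$. Let $g_1,g_2$ be the dual functions for $p$ in the sets $P$ and $(Z\setminus Z_p)\cup\{p\}$. Fix a smooth $\varphi$ with integral 1, supported in $|t|\le\frac12-2a$. Put
$$\psi_p(\lambda)=\mathcal Fg_1(\lambda)\,\mathcal Fg_2(\lambda)\,\mathcal F\varphi(\lambda-p)\prod_{q\in Z_p}(\lambda-q).$$
Then $\psi_p=\mathcal F\mu_p$ for some $\mu_p\in L^2(Q)$. The function $\psi_p$ vanishes on $Z$ and on $P\setminus\{p\}$, so
$$\int_Q\mu_p\,\mathcal F(x-z)=x_p\psi_p(p),\qquad|\psi_p(p)|\ge\min\{1,\operatorname{dist}(p,Z)\}.$$
Moreover $|\psi_p(\lambda)|\le C(1+|\lambda-p|)^{-2}$. By Plancherel's theorem and the Schur test, the Gram matrix of the $\mu_p$ has norm at most $C$. Hence $\sum_p|x_p\psi_p(p)|^2\le CE$.

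Let $y$ be obtained from $x$ by moving each paired point to its partner and deleting the other points. The last inequality gives $D(x,y)^2\le CE$. Applying (13) with a smooth weight that majorizes the indicator of $Q$ gives $\int_Q|\mathcal F(x-y)|^2\le CE$. The vector $y-z$ is supported on $Z$, so Ingham's inequality gives $\|y-z\|^2\le CE$. Finally,
$$D(x,z)^2=D(x,y)^2+\|y-z\|^2\le CE.\qquad∎$$

**Remark 5.** Let $K$ be a convolution kernel satisfying (A1) whose Fourier transform is positive everywhere, as for Gaussian blur. That transform is bounded below on every cube. Rescaling Proposition 3 shows that (A2) holds for every $\delta>0$. With full data, Theorem 2 then applies at every fixed positive separation.

## 6. Comparison with earlier algorithms and guarantees

**Greedy methods.** The result closest to Theorem 1 is due to Han, Huang, Wang and Zhang [HHWZ]. For the one-dimensional Fourier dictionary, they prove that Sliding-OMP is exact at any dynamic range. They require a separation above a sufficiently large constant and, under subsampling, on the order of $s^2\log R$ samples. The idea of refining until the errors fall below the largest undiscovered amplitude is theirs. Repeated refinement also appears in [MRM], and tapering in [EW, HHWZ]. Theorem 1 applies to arbitrary matrices, allows noise and contains the guarantee of [FL].

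**General dictionaries.** Bernstein et al. [BLPF] and Poon, Keriven and Peyré [PKP] analyze total variation minimization for general decaying kernels, the latter with a nearly linear number of random measurements. They construct dual certificates under a separation large enough that different objects interact weakly. Theorem 2 replaces this smallness requirement by (A2). We know of no earlier polynomial-time guarantee that reaches the identifiability threshold for general kernels.

**Fourier measurements.** With complete equispaced data in one dimension, total variation minimization succeeds at 2.52 RL [Fe], and the matrix pencil method reaches 2 RL [Mo]. Gradient-MUSIC has optimal noise rates at 8 RL [FLL] and has a multidimensional version [FLi].

With random samples, the guarantees in [TBSR, HS] assume about 4 RL and random signs, and concern one fixed object. Hankel completion [CC] recovers a fixed object from a nearly linear number of samples under an incoherence condition, which holds above 2 RL in one dimension. Its noise bound loses a polynomial factor in the signal length. The recent fast method [WCXY] uses Gaussian measurements, and its sample bound grows with a condition number that depends on the dynamic range.

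Theorem 3 combines the optimal separation in every dimension, bounded noise amplification, and a single sample set for all objects and grids. By comparison, verifying (3) through the bound in Remark 2 requires bands of width proportional to $s\,x_{\max}/x_{\min}$ and at least the square of that many samples.

**Techniques.** The splitting of a difference into dipoles comes from [GBKT]. Averaging over shifted windows goes back to Hochbaum and Maass [HM]. Bounded exchanges give approximation schemes for geometric problems [MR, CH] and solve stable clustering instances exactly [FKS]. Single-index local search with a sparsity penalty appears in [SIBD], and the linearization of the ratio $J$ is Dinkelbach's [Di]. The new point in Lemma 1 is that the loss at the window boundary is bounded by a fraction of the current error, not of the signal energy. This gives linear convergence at every dynamic range.

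## 7. Conclusions and discussion

The dynamic range cannot be removed from a guarantee stated in terms of $\eta$ alone. With cell coherence and repeated LO it can be removed for every matrix. For decaying coherence patterns, LO over windows also removes the need for incoherence between objects.

The window size grows as the stability constant decreases, and exhaustive search is exponential in the number of objects per window. Theorem 2 therefore gives polynomial time for fixed parameters, but not necessarily a practical method near the resolution limit. We have not tested the algorithms numerically, and we do not determine the value of $\Delta_d$ for $d\ge2$.
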